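# CONDITIONAL PROKHOROV EXTENSION OVER ARBITRARY DIRECTED SETS

Claude

*Autonomous unpublished manuscript*

Orbanz represents a nonparametric Bayesian model by a countable, almost surely projective family of probability kernels. Such a family has a limit precisely when it is tight along random compact sets. We determine how far countability can be removed from this theorem. We show that (i) on Lindelöf Σ-spaces and K-analytic spaces it holds for every directed index set, and tightness need only be checked along increasing sequences; (ii) on general Hausdorff spaces it holds for a given index set if and only if any $\aleph_2$ indices include uncountably many with a common upper bound; and (iii) for a fixed prior on a Polish parameter space, the same characterization holds with $\aleph_2$ replaced by a cardinal defined by the null sets. For the uniform prior and continuum many coordinates, the theorem is independent of ZFC.

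*AMS subject classifications:* Primary 60A10, 28C20; secondary 62C10, 03E17.

*Keywords and phrases:* projective limits, probability kernels, tightness, liftings, Lindelöf Σ-spaces, calibres, good filters.

## 1. Introduction

A likelihood or a posterior on an infinite-dimensional space is usually specified through its marginals. These are conditional probabilities, so their consistency relations hold only almost surely. Orbanz [19, Theorem 2.3] proved a Prokhorov-type theorem for this situation: a countable family of marginal kernels comes from a Radon-valued kernel exactly when it is tight. The compact sets in his tightness condition may depend on the conditioning variable.

Countability is used in the first step of his proof, which discards all exceptional null sets at once. It is a real restriction. It excludes nonseparable Hilbert spaces, nonmetrizable compact spaces, and models indexed by all finite subsets of an interval. Prokhorov's theorem for a single measure has no such restriction.

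Two special cases of the uncountable problem are covered by known methods. If consistency and tightness hold at every parameter value, the unconditional theorem applies pointwise. If the *mean* measures are tight, one can use disintegration of Radon measures [10, 20]. Neither method applies under the hypotheses of [19], where consistency holds almost surely and the means need not be tight.

We answer the question under those hypotheses. For a large class of spaces no condition on the index set is needed, and tightness can even be weakened (Theorem 2.2). For general Hausdorff spaces we characterize the index sets for which the theorem holds (Theorem 2.4). They include all linear orders and all directed sets of cofinality at most $\aleph_1$. We also obtain an exact characterization for each fixed prior on a Polish space (Theorem 2.5). The positive results extend to families that are projective only in the martingale sense, as marginal posteriors always are (Corollary 2.6).

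**Article structure.** Sec. 2 contains the statements, Sec. 3 gives examples, and Sec. 4 discusses earlier work. The proofs are in App. A, and the published results they use are stated in App. B.

**Notation.** The probability space $(\Omega,\mathcal A,\mathbb P)$ is always complete. We write $\mathbf M(\mathbf X)$ and $\mathbf{RM}(\mathbf X)$ for the Borel and the Radon probability measures on $\mathbf X$, and $f_\#\mu$ for an image measure. For a kernel $\mathbf p$, the measure at $\omega$ is $\mathbf p(\omega)$, its mass on $B$ is $\mathbf p(B,\omega)$, and its integral of $\phi$ is $\mathbf p(\phi,\omega)$. A plain $\omega$ is a sample point, whereas $\omega_1,\omega_2$ are the usual ordinals. Subsets of a set $S$ are identified with points of the compact space $2^S$.

## 2. Results

Let $(\Gamma,\preceq)$ be a nonempty directed set of any cardinality. Let $\langle\mathbf X_I,f_{JI}\rangle_\Gamma$ be a projective system of Polish spaces and continuous maps. A Hausdorff space $\mathbf X$ is *embedded* in this system if we are given continuous maps $F_I:\mathbf X\to\mathbf X_I$ that jointly separate points and satisfy $f_{JI}F_J=F_I$ for $I\preceq J$. The *cylinder σ-algebra* is $\mathcal Z=\sigma(F_I;I\in\Gamma)$.

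In [19] all these maps are surjective. Our positive results do not require this, and our counterexamples satisfy it.

### 2.1. Limits and tightness

**Definition 2.1.** A family of probability kernels $\mathbf p_I:\Omega\to\mathbf M(\mathbf X_I)$ is a *conditional promeasure* if $f_{JI\#}\mathbf p_J=\mathbf p_I$ a.s. for each pair $I\preceq J$. A family of kernels is

* *tight* if for each $\varepsilon>0$ there are compact sets $K^\omega\subset\mathbf X$, $\omega\in\Omega$, such that for each $I$,
$$\mathbf p_I(F_IK^\omega,\omega)\ge1-\varepsilon\qquad\text{a.s.};\tag{2.1}$$
* *sequentially tight* if the subfamily indexed by each sequence $I_1\preceq I_2\preceq\cdots$ is tight, with compact sets that may depend on the sequence;
* *tight in the mean* if for each $\varepsilon>0$ there is a compact $K$ with $\mathbb E\,\mathbf p_I(F_IK,\cdot)\ge1-\varepsilon$ for all $I$.

A *limit* of the family is a map $\mathbf p:\Omega\to\mathbf{RM}(\mathbf X)$ such that for each $I$,
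$$F_{I\#}\mathbf p=\mathbf p_I\qquad\text{a.s.}\tag{2.2}$$
It is a *Borel limit* if $\mathbf p(B,\cdot)$ is measurable for every Borel set $B\subset\mathbf X$.

Conditional promeasures and tightness are the notions of [19]. Null sets may depend on the indices, and no measurability of $\omega\mapsto K^\omega$ is assumed.

By completeness and the monotone class theorem, a limit is a probability kernel on $\mathcal Z$. More precisely, it is measurable for the σ-algebra generated by the null sets and any cofinal subfamily of the $\mathbf p_I$. Any two limits agree a.s. on each set in $\mathcal Z$. If countably many $F_I$ separate points, two limits agree outside a single null set.

Tightness is necessary for a limit to exist: choose $K^\omega$ with $\mathbf p(K^\omega,\omega)\ge1-\varepsilon$. Orbanz's theorem says that it is sufficient when $\Gamma$ is countable. For Polish $\mathbf X$, the σ-algebra $\mathcal Z$ is the Borel σ-algebra. For general $\mathbf X$, measurability in his theorem has to be understood on $\mathcal Z$; see Example 3.4.

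### 2.2. Representations over any index set

Let $\mathcal N$ be a family of closed subsets of $\mathbf X$. A compact set $K$ is *$\mathcal N$-determined* if for each open $U\supset K$ there is an $N\in\mathcal N$ with $K\subset N\subset U$. We call $\mathbf X$ a *Lindelöf Σ-space* if, for some countable $\mathcal N$, it is covered by $\mathcal N$-determined compact sets.

For regular spaces this is the usual notion [16, 23]. It includes all separable metric spaces, all compact spaces, and their countable products.

**Theorem 2.2.** *Let $\Gamma$ be any directed set, and let $\mathbf X$ be a Lindelöf Σ-space or a K-analytic space. For a conditional promeasure the following are equivalent:*

*(a) it has a limit;*

*(b) it is tight;*

*(c) it is sequentially tight.*

*The limit can be chosen Borel if $\mathbf X$ is K-analytic, or if the maps $F_I$ generate the topology of $\mathbf X$.*

Thus it suffices to verify Orbanz's criterion separately along each increasing sequence. The compact sets and the null sets obtained for different sequences need not be related.

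### 2.3. Index sets for general Hausdorff spaces

**Definition 2.3.** The pair $(\Gamma,\mathbb P)$ has the *extension property* if every tight conditional promeasure on $(\Omega,\mathcal A,\mathbb P)$ has a limit, for every Hausdorff space embedded in a projective system of Polish spaces indexed by $\Gamma$.

For an uncountable cardinal $\kappa$, we call $\Gamma$ *$\kappa$-wide* if there is a family $(I_a)_{a<\kappa}$ in $\Gamma$ such that
$$s(I):=\{a<\kappa: I_a\preceq I\}\quad\text{is countable for every }I\in\Gamma.\tag{2.3}$$

In order-theoretic terminology [8], $\Gamma$ fails to be $\kappa$-wide exactly when it has calibre $(\kappa,\omega_1)$.

**Theorem 2.4.** *For a directed set $\Gamma$ the following are equivalent:*

*(a) $(\Gamma,\mathbb P)$ has the extension property for every $\mathbb P$;*

*(b) $(\Gamma,\mathbb P)$ has the extension property when $\mathbb P$ is the completed fair coin-tossing measure on $2^{\omega_1}$;*

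*(c) $\Gamma$ is not $\aleph_2$-wide, that is, every subset of cardinality $\aleph_2$ has an uncountable subset with an upper bound in $\Gamma$.*

Condition (c) holds if $\Gamma$ has a cofinal subset of size at most $\aleph_1$. It also holds for linear orders of any cardinality. For the finite subsets of a set $A$, ordered by inclusion, it holds if and only if $|A|\le\aleph_1$.

When (c) fails, our counterexample consists of point masses, and (2.1) holds with $\varepsilon=0$ at every $\omega$. No family of probability measures on $\mathcal Z$ satisfies (2.2), whether Radon or not. The space in this example is covered by $\mathcal N$-determined compact sets for a family $\mathcal N$ of size $\aleph_1$. The countability of $\mathcal N$ in Theorem 2.2 therefore cannot be relaxed to any larger cardinal.

### 2.4. A fixed prior

If the $\mathbf p_I$ are likelihoods, then $\Omega$ is the parameter space and $\mathbb P$ is the prior. For a particular prior, the critical cardinal may exceed $\aleph_2$.

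Consider a family $(N_t)$ of null sets indexed by the nonempty finite subsets $t$ of a cardinal $\kappa$. Call it *coverable* if there are null sets $M_a$, $a<\kappa$, with
$$N_t\subset\bigcup_{a\in t}M_a\qquad\text{for all }t.\tag{2.4}$$
Let $\gamma(\mathbb P)$ be the least $\kappa$ for which some such family is not coverable. If there is none, put $\gamma(\mathbb P)=\infty$, and regard no directed set as $\infty$-wide. For infinite $\kappa$, the inequality $\kappa<\gamma(\mathbb P)$ says that the filter of conull sets is $\kappa^+$-good in the sense of Keisler [14].

As usual, $\operatorname{add}(\mathbb P)$ is the least number of null sets whose union is not null, and $\operatorname{non}(\mathbb P)$ is the least size of a set that is not null.

**Theorem 2.5.** *(i) If $\Gamma$ is not $\gamma(\mathbb P)$-wide, then $(\Gamma,\mathbb P)$ has the extension property.*

*(ii) If $\mathbb P$ is the completion of a Borel measure on a Polish space, the converse holds. When $\Gamma$ is $\gamma(\mathbb P)$-wide, there is then a counterexample in which $\mathbf X$ is the full projective limit of the $\mathbf X_I$.*

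*(iii) Every cardinal $\kappa\le\operatorname{add}(\mathbb P)$ is less than $\gamma(\mathbb P)$. In particular, $\gamma(\mathbb P)\ge\aleph_2$. If all points are null, then $\gamma(\mathbb P)\le\operatorname{non}(\mathbb P)^+$.*

### 2.5. Posteriors that are not projective

Let $\langle\mathcal C_I\rangle_\Gamma$ be an increasing family of sub-σ-algebras of $\mathcal A$. Kernels $\mathbf p_I$ form a *martingale promeasure* if each $\mathbf p_I$ is $\mathcal C_I$-measurable and
$$\mathbb E[f_{JI\#}\mathbf p_J\mid\mathcal C_I]=\mathbf p_I\quad\text{a.s.}\qquad(I\preceq J).$$

**Corollary 2.6.** *Let $\langle\mathbf p_I\rangle_\Gamma$ be a tight martingale promeasure. Suppose that $\mathbf X$ is a Lindelöf Σ-space, or that $\mathbf X$ is K-analytic, or that $\Gamma$ is not $\gamma(\mathbb P)$-wide. Then there is a map $\mathbf p:\Omega\to\mathbf{RM}(\mathbf X)$, which is a kernel on $\mathcal Z$, such that for every $I$ and every Borel set $B\subset\mathbf X_I$,*
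$$\mathbb E[F_{I\#}\mathbf p\mid\mathcal C_I]=\mathbf p_I\ \text{ a.s.},\qquad \lim_J\mathbf p_J(f_{JI}^{-1}B,\cdot)=\mathbf p(F_I^{-1}B,\cdot)\ \text{ in }L^2.$$
*The same conclusion holds for all $\mathbf X$ and $\Gamma$ if tightness is replaced by tightness in the mean.*

Take $\mathbf X$ to be the range space of a parameter $\Theta$, and let $\mathcal C_I$ describe the data available at index $I$. The marginal posteriors $\mathbb P[F_I\Theta\in\cdot\mid\mathcal C_I]$ always form a martingale promeasure. By martingale convergence, the kernel in the corollary is the posterior on $\mathcal Z$ given all the data. The projectivity of posteriors assumed in [19, Theorem 2.5] is not needed for this form of the representation.

## 3. Applications and examples

### 3.1. Random elements of Banach spaces

**Example 3.1.** Let $E$ be a Banach space with its weak topology. Let $\Gamma$ consist of the finite subsets of $E^*$, and put $F_I(x)=(x^*(x))_{x^*\in I}$. A conditional promeasure is then a random cylindrical law, consistent up to null sets.

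The space $E$ is a Lindelöf Σ-space exactly when it is weakly countably determined [24]. This class contains all weakly compactly generated spaces [21], hence all Hilbert spaces, and also spaces that are not weakly K-analytic [22]. On any such space, Theorem 2.2 turns a sequentially tight random cylindrical law into a Radon-valued kernel on all weakly Borel sets. Already for a nonseparable Hilbert space, no countable family of the $F_I$ separates points.

### 3.2. Continuum many coordinates

**Corollary 3.2.** *Let $\mathbb P$ be Lebesgue measure on $[0,1]$, and let $\Gamma$ be the finite subsets of a set $A$. The extension property holds if and only if $|A|<\gamma(\mathbb P)$. It holds if $|A|\le\operatorname{add}(\mathbb P)$ and fails if $|A|>\operatorname{non}(\mathbb P)$. For $A=[0,1]$ it is independent of ZFC, provided ZFC is consistent.*

### 3.3. The role of the hypotheses

**Example 3.3** (Tightness without tight means). Let $S\subset[0,1]$ be a Bernstein set, and let $\Omega=S$ carry the completed trace of Lebesgue measure. For any set $A$, embed the Lindelöf Σ-space $\mathbf X=S\times[0,1]^A$ by its projections to $[0,1]\times[0,1]^I$, where $I\subset A$ is finite.

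A conditional promeasure with first marginal $\delta_\omega$ is tight, with $K^\omega=\{\omega\}\times[0,1]^A$. By Theorem 2.2 it has a Borel limit. It is not tight in the mean, because compact subsets of $S$ are countable.

**Example 3.4** (A limit that is not Borel). Let $\mathbb P$ be Lebesgue measure on $[0,1]$, let $S$ be nonmeasurable, and let $\mathbf X\subset\mathbb R^2$ be the graph of $1_S$. Take a single index $I$, with $F_I:\mathbf X\to[0,1]$ the first coordinate and $\mathbf p_I(\omega)=\delta_\omega$. This family is tight.

Equation (2.2) forces $\mathbf p(\omega)=\delta_{(\omega,1_S(\omega))}$ a.s. The mass of the closed set $\mathbf X\cap(\mathbb R\times\{1\})$ is then a nonmeasurable function of $\omega$. Measurability on all Borel sets thus needs an additional hypothesis, both in Theorem 2.2 and in [19, Theorem 2.3].

## 4. Related work

### 4.1. Projective limits of kernels

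Lauritzen [15] introduced projective systems of conditional distributions into statistics. The almost sure formulation and random compact sets come from Orbanz [17, 19], whose argument we reproduce as Lemma A.1. See [18] for the construction of random probability measures.

Forré [6, Theorem 7.29] gives a Kolmogorov extension theorem for kernels on arbitrary products, with consistency at every parameter value. Jamneshan and Tao [12] obtain an uncountable extension theorem for abstract measurable spaces, whose limit does not live on a prescribed concrete space. Goubault-Larrecq [9] studies projective limits of continuous valuations. These results do not treat almost sure consistency together with random tightness. The idea of testing a projective system along increasing sequences goes back to Bochner's sequential maximality condition [4].

### 4.2. Liftings and disintegration

Using a lifting to make uncountably many almost sure identities hold simultaneously is a method of A. and C. Ionescu Tulcea [10, 11]; see also Pachl [20]. Lemma A.2 adapts it. Part (i) of that lemma is their argument on envelopes of lifted functions. Part (iii), on tightness in the mean, is in substance classical disintegration theory, as is the corresponding case of Corollary 2.6. We reduce the K-analytic case of Theorem 2.2 to it by a theorem of Aldaz and Render [1].

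Bellow [3] and Edgar and Talagrand [5] study the related question of when the lifting of a function stays in a given noncompact space. The additional step in our Lindelöf Σ case is to transfer tightness from one countable subfamily to the whole lifted family, without a Radon mean measure.

### 4.3. Combinatorics of null sets

Good filters are due to Keisler [14]. The lower bound in Theorem 2.5(iii) is the standard argument deriving goodness from completeness of a filter. The families of injections used in our counterexamples are the device behind Ulam matrices, and ladders on countable ordinals are also standard. To our knowledge, the Lindelöf Σ case of Theorem 2.2 and the characterizations in Theorems 2.4 and 2.5 are new.

The bounds in Theorem 2.5(iii) determine $\gamma(\mathbb P)$ for Lebesgue measure whenever $\operatorname{add}(\mathbb P)=\operatorname{non}(\mathbb P)$. We do not compute it in other cases.

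## APPENDIX A: PROOFS

Four lemmas are used below. They are proved in Secs. A.6–A.9.

**Lemma A.1.** *Let $\langle\mathbf p_I\rangle_\Gamma$ be a sequentially tight conditional promeasure, and let $C\subset\Gamma$ be countable. For almost every $\omega$ there is a $\mu^\omega\in\mathbf{RM}(\mathbf X)$ with $F_{I\#}\mu^\omega=\mathbf p_I(\omega)$ for all $I\in C$.*

Fix a linear lifting $\rho$ for $\mathbb P$ (App. B). Given a conditional promeasure, define
$$L_I^\omega(\phi):=\rho\big(\mathbf p_I(\phi,\cdot)\big)(\omega),\qquad\phi\in C_b(\mathbf X_I).$$
For every $\omega$, these are positive linear functionals with $L_I^\omega(1)=1$ and
$$L_J^\omega(\phi\circ f_{JI})=L_I^\omega(\phi)\qquad(I\preceq J).\tag{A.1}$$
For $S\subset\mathbf X$, let $\mathcal F(S)$ be the set of pairs $(I,\phi)$ such that $\phi\in C_b(\mathbf X_I)$, $\phi\ge0$, and $\phi\ge1$ on $F_IS$. Put
$$\Lambda(S,\omega):=\inf_{(I,\phi)\in\mathcal F(S)}L_I^\omega(\phi)\in[0,1].$$
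A set is *$F$-closed* if it is closed in the topology generated by the maps $F_I$. This topology is Hausdorff and coarser than that of $\mathbf X$, so compact sets are $F$-closed.

**Lemma A.2.** *(i) For every $S\subset\mathbf X$ there is a countable set $\mathcal F_0(S)\subset\mathcal F(S)$ with*
$$\Lambda(S,\cdot)=\inf_{(I,\phi)\in\mathcal F_0(S)}\mathbf p_I(\phi,\cdot)\qquad\text{a.s.}$$
*In particular, $\Lambda(S,\cdot)$ is measurable. Its expectation is $\inf_{(I,\phi)\in\mathcal F(S)}\mathbb E\,\mathbf p_I(\phi,\cdot)$.*

*(ii) Suppose $\sup_{K\text{ compact}}\Lambda(K,\omega)=1$ a.s. Then there is a limit $\mathbf p$ such that, outside one null set, $\mathbf p(S,\omega)=\Lambda(S,\omega)$ for all $F$-closed $S$.*

*(iii) A conditional promeasure that is tight in the mean has a Borel limit.*

**Lemma A.3.** *Let $\mathcal N$ be a countable family of closed sets, stable under finite unions and intersections. Suppose the $\mathcal N$-determined compact sets cover $\mathbf X$. For every $\mu\in\mathbf{RM}(\mathbf X)$ and $\varepsilon>0$, there is an $\mathcal N$-determined compact set $K$ with $\mu(K)\ge1-\varepsilon$.*

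We say that $F_I$ *factors through* a family of maps on $\mathbf X$ if any two points identified by all those maps are identified by $F_I$.

**Lemma A.4.** *Let $\kappa$ be an uncountable cardinal, and suppose $\Gamma$ is not $\kappa$-wide. There are an ordinal $0<\delta<\kappa$ and indices $(I_a)_{a<\delta}$ such that each $F_I$, $I\in\Gamma$, factors through countably many of the maps $F_{I_a}$.*

### A.1. Proof of Theorem 2.2

We noted (a)⇒(b) in Sec. 2.1, and (b)⇒(c) is immediate. Assume (c).

*(1) Lindelöf Σ-spaces.* Enlarge $\mathcal N$ so that it is stable under finite unions and intersections. Let $C$ be the countable set of indices that occur in the sets $\mathcal F_0(N)$, $N\in\mathcal N$. Take measures $\mu^\omega$ for $C$ from Lemma A.1. By Lemma A.2(i), outside one null set,
$$\Lambda(N,\omega)=\inf_{(I,\phi)\in\mathcal F_0(N)}\int\phi\circ F_I\,d\mu^\omega\ \ge\ \mu^\omega(N)\qquad\text{for all }N\in\mathcal N.$$

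Fix such an $\omega$, and let $K$ be any $\mathcal N$-determined compact set. Take $(I,\phi)\in\mathcal F(K)$, where now $I\in\Gamma$ is arbitrary, and take $0<r<1$. There is an $N\in\mathcal N$ with
$$K\subset N\subset\{\phi\circ F_I>r\}.$$
Then $(I,\phi/r)\in\mathcal F(N)$, so
$$L_I^\omega(\phi)\ge r\Lambda(N,\omega)\ge r\mu^\omega(K).$$
Letting $r\uparrow1$ and taking the infimum gives $\Lambda(K,\omega)\ge\mu^\omega(K)$. By Lemma A.3, $\sup_K\Lambda(K,\omega)=1$. Lemma A.2(ii) now provides a limit $\mathbf p$.

If the $F_I$ generate the topology, every closed set $S$ is $F$-closed. Thus $\mathbf p(S,\cdot)$ is a.s. equal to the measurable function $\Lambda(S,\cdot)$. By Dynkin's lemma, $\mathbf p$ is a Borel limit.

*(2) K-analytic spaces.* On the algebra of cylinder sets, put
$$m(F_I^{-1}B):=\mathbb E\,\mathbf p_I(B,\cdot).$$
For any countably many pairs $(I_n,B_n)$, Lemma A.1 gives $\mathbf p_{I_n}(B_n,\omega)=\mu^\omega(F_{I_n}^{-1}B_n)$ for all $n$, almost surely. Hence $m$ is well defined and countably additive, and it extends to $\mathcal Z$.

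Each member of $\mathcal Z$ is the preimage of a Borel set in a countable product of the spaces $\mathbf X_I$. So $m$ is inner regular with respect to the closed sets in $\mathcal Z$. By the Aldaz–Render theorem it extends to a Radon measure $\bar m$. For compact $K$ and all $I$,
$$\mathbb E\,\mathbf p_I(F_IK,\cdot)=m(F_I^{-1}F_IK)\ge\bar m(K).$$
The family is therefore tight in the mean, and Lemma A.2(iii) applies. ∎

### A.2. Proof of Theorem 2.4

The implication (c)⇒(a) follows from Theorem 2.5(i) and (iii), which are proved independently in Sec. A.3. The implication (a)⇒(b) is trivial. To prove (b)⇒(c), let $(I_a)_{a<\omega_2}$ satisfy (2.3). We construct a counterexample on $\Omega=2^{\omega_1}$.

*(1) The space.* For each countable limit ordinal $\alpha>0$, let $\ell_\alpha\subset\alpha$ be the range of an increasing sequence with supremum $\alpha$. The set
$$E_\alpha:=\{u\in2^{\omega_1}:u=0\text{ on }\ell_\alpha\}$$
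is null. For each $b<\omega_2$, fix an injection $c(\cdot,b):b\to\omega_1$. For $a<b$, let $N_{ab}$ be the union of the sets $E_\alpha$ with $\alpha\le c(a,b)$. This is a countable union, so it is null. Define
$$\mathbf X:=\{(u,A)\in2^{\omega_1}\times2^{\omega_2}:\ u\notin N_{ab}\text{ for all }a<b\text{ in }A\},$$
with the subspace topology. Put
$$F_I(u,A):=\big(u|_{s(I)\cap\omega_1},\,A\cap s(I)\big),\qquad\mathbf X_I:=F_I\mathbf X,$$
and let $f_{JI}$ be the restriction maps. All these maps are continuous and surjective. The $F_I$ separate points because $a\in s(I_a)$.

A point $(v,A)$ of $2^{s(I)\cap\omega_1}\times2^{s(I)}$ lies in $\mathbf X_I$ if and only if $v$ is not identically zero on $\ell_\alpha$ whenever $\ell_\alpha\subset s(I)$ and $\alpha\le c(a,b)$ for some $a<b$ in $A$. Necessity is clear. For sufficiency, extend $v$ by ones. The condition removes countably many closed sets from a compact metrizable space, so $\mathbf X_I$ is Polish.

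*(2) The kernels.* Let $\mathbf p_I(\omega)$ be the point mass at $F_I(\omega,s(I))$ if $(\omega,s(I))\in\mathbf X$, and at $F_I(\omega,\emptyset)$ otherwise. Since $s(I)$ is countable, the first case occurs almost surely. These kernels therefore form a conditional promeasure.

For $\alpha\le\omega_1$, define the compact set
$$H_\alpha:=\{A\subset\omega_2:c(a,b)<\alpha\text{ for all }a<b\text{ in }A\}.$$
Let $\alpha(\omega)$ be the least $\alpha$ with $\omega\in E_\alpha$, or $\omega_1$ if there is none. The fibre of $\mathbf X$ over $\omega$ is the compact set $K^\omega=\{\omega\}\times H_{\alpha(\omega)}$. We have $\mathbf p_I(F_IK^\omega,\omega)=1$ for all $I$ and $\omega$, so the family is tight.

By the tube lemma, each $K^\omega$ is $\mathcal N$-determined, where $\mathcal N$ consists of the $\aleph_1$ sets $\mathbf X\cap(V\times H_\alpha)$ with $V$ clopen and $\alpha\le\omega_1$. This proves the claim about $\mathcal N$ made after Theorem 2.4.

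*(3) There is no limit.* Suppose probability measures $\mathbf p(\omega)$ on $\mathcal Z$ satisfy (2.2). For each $a<\omega_2$, choose a null set $M_a$ outside which $F_{I_a\#}\mathbf p(\omega)$ is the point mass at $(\omega|_{s(I_a)\cap\omega_1},s(I_a))$. We may take $M_a$ in the product σ-algebra. It then depends only on coordinates below some $h(a)<\omega_1$. If $\omega\notin M_a$, then $\mathbf p(\omega)$-almost every $(u,A)$ satisfies
$$a\in A,\qquad\text{and, if }a<\omega_1,\quad u(a)=\omega(a).\tag{A.2}$$

The function $h$ has a constant value $\xi$ on some set $S\subset\omega_2$ of size $\aleph_2$. Choose a countable limit ordinal $\alpha>\xi$ such that $h(\eta)<\alpha$ for all $\eta<\alpha$. Choose $b\in S$ with uncountably many predecessors in $S$. Since $c(\cdot,b)$ is injective, one of these predecessors $a$ has $c(a,b)\ge\alpha$. Thus $E_\alpha\subset N_{ab}$.

Let $\mathbb P_\alpha$ be the product measure under which the coordinates in $\ell_\alpha$ are zero and the others are fair coins. For $\beta<\alpha$ the set $\ell_\alpha\cap\beta$ is finite. If a product-measurable set $M$ depends only on coordinates below $\beta$, then
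$$\mathbb P_\alpha(M)\le2^{|\ell_\alpha\cap\beta|}\,\mathbb P(M).$$
Hence the countably many sets $M_a$, $M_b$ and $M_\eta$, $\eta<\alpha$, are all $\mathbb P_\alpha$-null. Since $\mathbb P_\alpha(E_\alpha)=1$, some $\omega\in E_\alpha$ avoids all of them.

For this $\omega$, (A.2) and countable additivity of $\mathbf p(\omega)$ give a point $(u,A)\in\mathbf X$ with $a,b\in A$ and $u|_\alpha=\omega|_\alpha$. Then $u\in E_\alpha\subset N_{ab}$, contrary to the definition of $\mathbf X$. ∎

### A.3. Proof of Theorem 2.5

*Part (i).* Let $\langle\mathbf p_I\rangle_\Gamma$ be a tight conditional promeasure, with compact sets $K_k^\omega$ for $\varepsilon=1/k$. Take $(I_a)_{a<\delta}$ from Lemma A.4 with $\kappa=\gamma(\mathbb P)$. If $\gamma(\mathbb P)=\infty$, take an enumeration of $\Gamma$ instead.

Below, $t$ and $t'$ denote nonempty finite subsets of $\delta$. By recursion on $|t|$, choose $J_t\in\Gamma$ above all $I_a$ with $a\in t$ and all $J_{t'}$ with $t'\subsetneq t$. There is a null set $N_t$ outside which
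$$f_{J_tJ_{t'}\#}\mathbf p_{J_t}(\omega)=\mathbf p_{J_{t'}}(\omega)\quad(t'\subset t),\qquad
\mathbf p_{J_t}(F_{J_t}K_k^\omega,\omega)\ge1-1/k\quad(k\ge1).$$
Since $|\delta|<\gamma(\mathbb P)$, there are null sets $M_a$ satisfying (2.4). Put
$$A_\omega:=\{a<\delta:\omega\notin M_a\}.$$

If $t\subset A_\omega$, then $\omega\notin N_t$. So when $A_\omega\neq\emptyset$, the measures $\mathbf p_{J_t}(\omega)$, $t\subset A_\omega$, form an exactly projective, tight family over a directed set. Prokhorov's theorem gives a measure $\mathbf p(\omega)\in\mathbf{RM}(\mathbf X)$ with these marginals. When $A_\omega=\emptyset$, let $\mathbf p(\omega)$ be any point mass. Each fixed $t$ is a.s. contained in $A_\omega$, so (2.2) holds at each index $J_t$.

Now fix any $I\in\Gamma$. Choose a nonempty countable set $D\subset\delta$ such that $F_I$ factors through the continuous map
$$\Phi:=(F_{I_a})_{a\in D}:\mathbf X\to\prod_{a\in D}\mathbf X_{I_a}.$$
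Apply Lemma A.1 to $\{I\}\cup\{J_t:t\subset D\}$. Almost surely, $\Phi_\#\mathbf p(\omega)$ and $\Phi_\#\mu^\omega$ have the same finite-dimensional marginals, and so are equal.

Fix such an $\omega$. Let $B\subset\mathbf X_I$ be Borel and let $K\subset F_I^{-1}B$ be compact. The set $\Phi K$ is compact, and the factorization gives $\Phi^{-1}\Phi K\subset F_I^{-1}B$. Therefore
$$\mathbf p(K,\omega)\le\mathbf p(\Phi^{-1}\Phi K,\omega)=\mu^\omega(\Phi^{-1}\Phi K)\le\mathbf p_I(B,\omega).$$
Inner regularity gives $F_{I\#}\mathbf p(\omega)\le\mathbf p_I(\omega)$. Both are probability measures, so they are equal. This proves (2.2) at $I$.

*Part (ii).* Put $\kappa=\gamma(\mathbb P)$ and let $(I_a)_{a<\kappa}$ satisfy (2.3). Let $(N_t)$ be a family on $\kappa$ that is not coverable. By enlarging its members, we may assume they are Borel. Call $A\subset\kappa$ *admissible for $\omega$* if $\omega\notin N_t$ for every nonempty finite $t\subset A$.

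For each $t$, refine the topology $\tau$ of $\Omega$ to a Polish topology $\tau_t$ in which $N_t$ is clopen. Let $\tau_I$ be generated by $\tau$ and the countably many $\tau_t$ with $t\subset s(I)$. It is Polish and has the same Borel sets as $\tau$ (App. B). Define
$$\mathbf X_I:=\{(\omega,A):A\subset s(I)\text{ is admissible for }\omega\}.$$
This is a closed subset of $(\Omega,\tau_I)\times2^{s(I)}$, hence Polish. The maps $f_{JI}(\omega,A):=(\omega,A\cap s(I))$ are continuous and surjective.

Every finite subset of $\kappa$ lies in some $s(I)$. The projective limit is therefore
$$\mathbf X=\{(\omega,A):A\subset\kappa\text{ is admissible for }\omega\}.$$
Its fibre $K^\omega$ over $\omega$ is a continuous image of a closed subset of $2^\kappa$, so it is compact.

Let $\mathbf p_I(\omega)$ be the point mass at $(\omega,s(I))$ if $s(I)$ is admissible for $\omega$, and at $(\omega,\emptyset)$ otherwise. The first case occurs almost surely. These kernels form a conditional promeasure, and $\mathbf p_I(F_IK^\omega,\omega)=1$ everywhere.

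Suppose there is a limit $\mathbf p$. Choose null sets $M_a$ outside which $F_{I_a\#}\mathbf p(\omega)=\delta_{(\omega,s(I_a))}$. If $\omega\notin\bigcup_{a\in t}M_a$, the sets $F_{I_a}^{-1}\{(\omega,s(I_a))\}$, $a\in t$, all have $\mathbf p(\omega)$-measure one. They thus have a common point $(\omega,A)\in\mathbf X$, and $t\subset A$. Admissibility gives $\omega\notin N_t$. So (2.4) holds, a contradiction.

*Part (iii).* If $\kappa\le\operatorname{add}(\mathbb P)$, put $M_a:=\bigcup\{N_t:\max t=a\}$. This is a union of fewer than $\operatorname{add}(\mathbb P)$ null sets, and (2.4) holds. Since $\operatorname{add}(\mathbb P)\ge\aleph_1$, we get $\gamma(\mathbb P)\ge\aleph_2$.

If points are null, $\nu:=\operatorname{non}(\mathbb P)$ is uncountable. Let $\{y_\xi:\xi<\nu\}$ be a set that is not null. For $b<\nu^+$ fix an injection $c(\cdot,b):b\to\nu$. Put
$$N_{\{a,b\}}:=\{y_\xi:\xi\le c(a,b)\}\qquad(a<b<\nu^+),$$
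and $N_t:=\emptyset$ if $|t|\neq2$. These sets have size less than $\nu$, so they are null.

Let $M_a$, $a<\nu^+$, be any null sets. Each omits some $y_\xi$. Hence a single $y_\xi$ is omitted by $M_a$ for all $a$ in a set $S$ of size $\nu^+$. Choose $b\in S$ with $\nu$ predecessors in $S$. One of them, $a$, has $c(a,b)\ge\xi$. Then $y_\xi\in N_{\{a,b\}}\setminus(M_a\cup M_b)$, so the family is not coverable. ∎

### A.4. Proof of Corollary 2.6

Fix $I$ and a bounded Borel function $\phi$ on $\mathbf X_I$. The variables $\mathbf p_J(\phi\circ f_{JI},\cdot)$, $J\succeq I$, form a bounded martingale. By orthogonality of increments, this net is Cauchy in $L^2$. Its limit $u_I(\phi)$ is linear in $\phi$ and satisfies
$$\mathbb E[u_I(\phi)\mid\mathcal C_I]=\mathbf p_I(\phi,\cdot),\qquad\mathbb E|u_I(\phi)|\le\int|\phi|\,dm_I,$$
where $m_I:=\mathbb E\,\mathbf p_I$.

Embed $\mathbf X_I$ as a $G_\delta$ subset of a compact metric space $Z$, and let $(\phi_k)$ be dense in $C(Z)$. Choose $J_n\succeq I$ so that the $L^2$ errors at $J_n$ for $\phi_1,\dots,\phi_n$ are at most $2^{-n}$. Then $f_{J_nI\#}\mathbf p_{J_n}$ converges weakly on $Z$, almost surely, to a kernel $\bar{\mathbf p}_I$ with $\bar{\mathbf p}_I(\phi_k,\cdot)=u_I(\phi_k)$ for all $k$.

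The mean of $\bar{\mathbf p}_I$ is $m_I$. After a change on a null set, it is therefore a kernel on $\mathbf X_I$. Density of $(\phi_k)$ in $L^1(m_I)$ gives $\bar{\mathbf p}_I(\phi,\cdot)=u_I(\phi)$ a.s. for every bounded Borel $\phi$.

Since $u_J(\phi\circ f_{JI})=u_I(\phi)$, the family $\langle\bar{\mathbf p}_I\rangle_\Gamma$ is a conditional promeasure. It has the same means as $\langle\mathbf p_I\rangle_\Gamma$. If the original family satisfies (2.1), the portmanteau theorem gives
$$\bar{\mathbf p}_I(F_IK^\omega,\omega)\ge\limsup_n\mathbf p_{J_n}(F_{J_n}K^\omega,\omega)\ge1-\varepsilon\qquad\text{a.s.}$$
Theorem 2.2, Theorem 2.5(i) or Lemma A.2(iii), as appropriate, provides a limit $\mathbf p$ of $\langle\bar{\mathbf p}_I\rangle_\Gamma$. Both assertions follow from $\mathbf p(F_I^{-1}B,\cdot)=u_I(1_B)$. ∎

### A.5. Proof of Corollary 3.2

For uncountable $\kappa$, the finite subsets of $A$ form a $\kappa$-wide directed set if and only if $|A|\ge\kappa$. The first two assertions thus follow from Theorem 2.5.

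Martin's axiom implies $\operatorname{add}(\mathbb P)=2^{\aleph_0}$, whereas $\operatorname{non}(\mathbb P)=\aleph_1<2^{\aleph_0}$ in the random real model [2]. For $A=[0,1]$, the extension property holds in the first case and fails in the second. ∎

### A.6. Proof of Lemma A.1

Choose an increasing sequence $(J_n)$ such that each member of $C$ lies below some $J_n$. Discard the countably many null sets on which a consistency relation within $C\cup\{J_n:n\ge1\}$ fails. Also discard those on which the tightness inequality for this sequence fails at some $J_n$ with $\varepsilon=1/k$. At each remaining $\omega$, apply Prokhorov's theorem to $(\mathbf p_{J_n}(\omega))_n$. ∎

### A.7. Proof of Lemma A.2

If $(I,\phi),(I',\phi')\in\mathcal F(S)$ and $J\succeq I,I'$, then
$$\big(J,\ \min(\phi\circ f_{JI},\,\phi'\circ f_{JI'})\big)\in\mathcal F(S).\tag{A.3}$$

*Part (i).* Let $m$ be the infimum of the expectations. Choose $(I_n,\phi_n)\in\mathcal F(S)$ such that $u_n:=\mathbf p_{I_n}(\phi_n,\cdot)$ satisfies $\mathbb Eu_n\to m$. Put $u:=\inf_nu_n$.

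Let $v=\mathbf p_I(\phi,\cdot)$ with $(I,\phi)\in\mathcal F(S)$. By (A.3), $\mathbb E\min(u_1,\dots,u_n,v)\ge m$ for all $n$. Hence $\mathbb E\min(u,v)\ge m\ge\mathbb Eu$. It follows that $\mathbb Eu=m$ and $u\le v$ a.s. The latter gives $\rho(u)\le\rho(v)$ everywhere. Consequently,
$$\rho(u)\le\Lambda(S,\cdot)\le\inf_n\rho(u_n)\qquad\text{everywhere}.$$
Both outer terms equal $u$ almost surely. Take $\mathcal F_0(S)=\{(I_n,\phi_n):n\ge1\}$.

*Part (ii).* Fix $\omega$ with $\sup_K\Lambda(K,\omega)=1$. Let $\phi_n\downarrow0$ in $C_b(\mathbf X_I)$ with $\phi_1\le1$. Given a compact $K$ and $\eta>0$, Dini's theorem gives $\phi_n\le\eta$ on $F_IK$ for large $n$. Then $(I,1+\eta-\phi_n)\in\mathcal F(K)$, so
$$L_I^\omega(\phi_n)\le1+\eta-\Lambda(K,\omega).$$
Thus $L_I^\omega(\phi_n)\to0$. By the Daniell–Stone theorem, $L_I^\omega$ is integration against some $\lambda_I^\omega\in\mathbf M(\mathbf X_I)$.

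These measures are exactly projective by (A.1). Approximating $1_{F_IK}$ from above by continuous functions gives $\lambda_I^\omega(F_IK)\ge\Lambda(K,\omega)$. Prokhorov's theorem therefore yields a Radon measure $\mathbf p(\omega)$ with marginals $\lambda_I^\omega$. On the exceptional null set, let $\mathbf p(\omega)$ be a fixed point mass.

For each $\phi$, we have $L_I^\omega(\phi)=\mathbf p_I(\phi,\omega)$ a.s. Countably many bounded continuous functions determine a probability measure on $\mathbf X_I$, so (2.2) follows.

Finally, let $S$ be $F$-closed and $x\notin S$. By directedness, there are an index $I$ and an open set $V\ni F_Ix$ disjoint from $F_IS$. Hence some $(I,\phi)\in\mathcal F(S)$ has $\phi(F_Ix)=0$. The functions $\phi\circ F_I$, $(I,\phi)\in\mathcal F(S)$, thus have infimum $1_S$, and they are directed downwards by (A.3). Since $\mathbf p(\omega)$ is Radon, $\mathbf p(S,\omega)=\Lambda(S,\omega)$ at every nonexceptional $\omega$.

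*Part (iii).* Choose increasing compact sets $K_n$ with $\mathbb E\,\mathbf p_I(F_IK_n,\cdot)\ge1-1/n$ for all $I$. By (i), $\mathbb E\Lambda(K_n,\cdot)\ge1-1/n$, so $\sup_n\Lambda(K_n,\cdot)=1$ a.s. The limit given by (ii) is a.s. concentrated on $\bigcup_nK_n$. For closed $B$ we obtain
$$\mathbf p(B,\cdot)=\sup_n\Lambda(B\cap K_n,\cdot)\qquad\text{a.s.},$$
which is measurable. Dynkin's lemma extends measurability to all Borel sets. ∎

### A.8. Proof of Lemma A.3

For $x\in\mathbf X$, put $K_x:=\bigcap\{N\in\mathcal N:x\in N\}$. We first show:
$$\text{if }U\supset K_x\text{ is open, then }x\in N\subset U\text{ for some }N\in\mathcal N.\tag{A.4}$$
Let $K'\ni x$ be an $\mathcal N$-determined compact set. The compact set $K'\setminus U$ misses $K_x$, so it misses some $N_1\in\mathcal N$ that contains $x$. Thus $K'$ lies in the open set $U\cup(\mathbf X\setminus N_1)$. Choose $N_2\in\mathcal N$ between $K'$ and this open set. Then $N=N_1\cap N_2$ satisfies (A.4).

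Enumerate $\mathcal N$ as $(N^j)_{j\ge1}$. Choose compact sets $H_j'\subset N^j$ and $H_j''\subset\mathbf X\setminus N^j$ with $\mu(H_j'\cup H_j'')\ge1-\varepsilon2^{-j}$. The set $H:=\bigcap_j(H_j'\cup H_j'')$ is compact, and $\mu(H)\ge1-\varepsilon$. Each $N^j\cap H=H\setminus H_j''$ is relatively open in $H$. Put
$$K:=\bigcup_{x\in H}K_x\supset H.$$

Let $\mathcal U$ be an open cover of $K$. Each $K_x$ is compact. Indeed, with $K'$ as above, $K'$ is the intersection of the members of $\mathcal N$ containing it, so $K_x$ is a closed subset of $K'$. By (A.4), each $x\in H$ therefore lies in some $N_x\in\mathcal N$ that is covered by finitely many members of $\mathcal U$.

Finitely many $N_x$ cover $H$, because their traces on $H$ are open. Let $N\in\mathcal N$ be their union. Since $H\subset N$, the definition of $K_x$ gives $K\subset N$. Moreover, $N$ is covered by finitely many members of $\mathcal U$. This proves that $K$ is compact. Taking $\mathcal U=\{U\}$ shows that $K$ is $\mathcal N$-determined. ∎

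### A.9. Proof of Lemma A.4

Choose $I_0$ arbitrarily. For $a>0$, as long as this is possible, choose $I_a$ so that $F_{I_a}$ does not factor through any countable subfamily of $(F_{I_b})_{b<a}$. If the recursion stops at some $\delta<\kappa$, we are done.

Otherwise it produces a family $(I_a)_{a<\kappa}$. Since $\Gamma$ is not $\kappa$-wide, there are an index $I$ and a set $S\subset\kappa$ of order type $\omega_1$ with $I_a\preceq I$ for all $a\in S$. The sets
$$U_a:=\{(y,y')\in\mathbf X_I^2:f_{II_a}(y)\neq f_{II_a}(y')\},\qquad a\in S,$$
are open in a second countable space. Some countable subfamily, indexed by $S_0\subset S$, has the same union.

Choose $a\in S$ above all members of $S_0$. Then $U_a\subset\bigcup_{b\in S_0}U_b$. Hence $F_{I_a}$ factors through $(F_{I_b})_{b\in S_0}$, contrary to the choice of $I_a$. ∎

## APPENDIX B: STANDARD RESULTS

**Prokhorov's theorem** [7, 418M]. Let $(\mu_i)$ be an exactly projective family of Radon probability measures on Hausdorff spaces $Y_i$, indexed by a nonempty directed set. Let $Y$ be Hausdorff, and let $g_i:Y\to Y_i$ be continuous maps compatible with the bonding maps. Suppose that for each $\varepsilon>0$ there is a compact $K\subset Y$ with $\mu_i(g_iK)\ge1-\varepsilon$ for all $i$. Then some $\mu\in\mathbf{RM}(Y)$ satisfies $g_{i\#}\mu=\mu_i$ for all $i$. It is unique if the $g_i$ separate points. Separation is not required for existence.

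**Directed infima** [7, §414]. Under a Radon probability measure, the integral of the infimum of a downward directed family of bounded nonnegative continuous functions is the infimum of their integrals.

**Liftings** [11, Chapter IV]. On a complete probability space there is a positive linear map $\rho$ from $L^\infty(\mathbb P)$ to the bounded measurable functions such that $\rho(1)=1$ and $\rho(u)$ represents the class $u$. In particular, $u\le v$ a.s. implies $\rho(u)\le\rho(v)$ everywhere.

**K-analytic spaces.** A Hausdorff space is K-analytic if it is the image of $\mathbb N^{\mathbb N}$ under an upper semicontinuous compact-valued map. The Aldaz–Render theorem ([1]; see [7, 432D]) states that a probability measure on any σ-algebra of subsets of such a space extends to a Radon measure, provided it is inner regular with respect to the closed sets in its domain.

**Refinement of Polish topologies** [13, 13.1 and 13.3]. A Borel subset of a Polish space is clopen in some finer Polish topology with the same Borel sets. The topology generated by countably many such refinements is again Polish and has the same Borel sets.
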